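# Best-Subset Feature Selection for Multivariate Performance Measures with Rare Positives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In retrieval and text classification, one wants a linear classifier that uses at most $B$ of $m$ features and is nearly optimal for a given performance measure. Positive examples form only a small fraction $\pi$ of the data. We study this problem with no assumption on the labels, allowing the learner to randomize its threshold.

For independent standard Gaussian features, we give an approximation scheme that never exceeds the budget $B$ and runs in time polynomial in $m$ and $1/\pi$ at every fixed accuracy. It covers the $F_\beta$-score, the precision/recall breakeven point, balanced accuracy, G-mean and AUC. For independent standardized features with bounded densities and tails $\exp(-\Omega(|t|^p))$, $1\le p\le2$, it optimizes the last three measures in time $m^{O(1)}\exp(O(\log^{2/p}(1/\pi)))$. Under the randomized Exponential Time Hypothesis, the exponent $2/p$ is optimal for every $p<2$. Thus, on this scale of tails, polynomial time is possible for these three measures exactly when $p=2$.

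## 1. Introduction

When positive examples are rare, the error rate says little about a classifier. Applications therefore use the $F_1$-score, the Precision/Recall Breakeven Point (PRBEP), or the area under the ROC curve (AUC). Many also limit the number of features that a classifier may read.

Joachims [14] optimized convex upper bounds on such measures. Mao and Tsang [17], building on [25], added a feature budget $B$ through a convex regularizer and solved the resulting problem by cutting planes. Their convergence analysis concerns this convex problem. It does not compare the learned classifier with the best $B$-feature classifier in the measure itself.

Agnostic learning gives comparisons of this kind for the error rate. Under Gaussian features, one can find a halfspace whose error is within any fixed $\varepsilon$ of optimal in polynomial time [8]. However, a change of $\varepsilon$ in recall moves the error rate by only $\varepsilon\pi$. At that accuracy the time bound of [8] is exponential in a power of $1/\pi$, and the output obeys no feature budget.

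This paper determines how the cost of the original problem depends on the imbalance. The main contributions are as follows.

- For independent standard Gaussian features, the best $B$-feature classifier can be matched to any fixed accuracy in time $(m/\pi)^{O(1)}$, with at most $B$ features. This holds for AUC and for all the contingency-table measures of Section 2. To our knowledge, no such result was known even for $B=m$.
- For AUC and for measures of the two error rates, the guarantee extends to independent standardized features with bounded densities and tail exponent $p\in[1,2]$. The time is $m^{O(1)}\exp(O(\log^{2/p}(1/\pi)))$. Without a budget, the case $p=1$ also covers every isotropic log-concave distribution.
- The exponent $2/p$ is optimal for $p<2$ under the randomized Exponential Time Hypothesis (ETH). For example, with independent Laplace features, no algorithm polynomial in $m$ and $1/\pi$ finds a linear score of AUC $0.51$ whenever one of AUC $0.99$ exists.

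The positive class may have density as large as $1/\pi$ relative to the population. Our main tool shows that, as far as linear scores can tell, it differs from the population in only $O(\log^{2/p}(1/\pi))$ directions. These directions can be found by convex programming. Feature selection then reduces to a list of least squares problems, which we solve by rounding the relaxation of [17].

Section 2 states the results. Section 3 treats least squares, and Section 4 identifies the relevant directions. Section 5 presents the algorithm and Section 6 the lower bound. Section 7 discusses related methods. Two proofs are deferred to the appendices.

Throughout, $|\cdot|$ is the Euclidean norm, also for tensors, and $\Pi_V$ is the orthogonal projection onto $V$. A vector is $B$-sparse if it has at most $B$ nonzero entries.

## 2. Multivariate Performance Measures with Rare Positives

The learner receives independent examples $(x,y)\in\mathbb R^m\times\{\pm1\}$, where $m\ge2$. Let $Q$ be the law of $x$, let $P$ be its law given $y=1$, and let $\pi=\Pr[y=1]\in(0,1/2]$. The law of $y$ given $x$ is arbitrary, and $dP/dQ\le1/\pi$. The learner is given a number $L\ge3$ with $\log(1/\pi)\le L\le3+\log(1/\pi)$.

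A *$B$-feature classifier* predicts $+1$ when $w\cdot x\ge\theta$. Here $w$ is $B$-sparse, and $\theta\in[-\infty,\infty]$ may be drawn at random, independently for each example. Let Vol be the probability of predicting $+1$, and let Rec be that probability given $y=1$. Then

$$\mathrm{Prec}=\frac{\pi\,\mathrm{Rec}}{\mathrm{Vol}},\qquad \mathrm{FPR}=\frac{\mathrm{Vol}-\pi\,\mathrm{Rec}}{1-\pi},$$

with the convention $0/0=0$.

A *measure* is a fixed, computable, continuous function $\Psi(\mathrm{Rec},\mathrm{FPR},\mathrm{Prec})$ on $[0,1]^3$. We require it to be nondecreasing in Rec and Prec, nonincreasing in FPR, and independent of Prec when $\mathrm{Rec}=0$. It is a *rate measure* if it never depends on Prec.

- Balanced accuracy $(\mathrm{Rec}+1-\mathrm{FPR})/2$ and G-mean $\sqrt{\mathrm{Rec}(1-\mathrm{FPR})}$ are rate measures.
- The $F_\beta$-score is a measure.
- Recall at volume $a\pi$, for fixed $a$, is represented by $\min\{\mathrm{Rec},a\,\mathrm{Prec}\}$. Randomly dropping or adding positive predictions brings the volume to $a\pi$ with at least this recall. The case $a=1$ is PRBEP, and $a=2$ is the Rec@2p of [17].

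A *$B$-feature score* is $s=w\cdot x+\xi$, where $w$ is $B$-sparse and $\xi$ is independent noise. Its AUC is the probability that a positive example outscores a negative one, with ties counted as one half.

For a measure or for AUC, $\mathrm{OPT}_B$ denotes the supremum over $B$-sparse $w$, with a fixed threshold and no noise.

**Theorem 1.** *Fix $\varepsilon>0$ and either a measure or AUC. Suppose $Q=\mathcal N(0,I_m)$. For every $B$, an algorithm using $(m/\pi)^{O(1)}$ examples and time returns, with probability at least $0.9$, a $B$-feature classifier (a score, for AUC) of value at least $\mathrm{OPT}_B-\varepsilon$. For $F_\beta$ and balanced accuracy, the threshold is deterministic.*

**Theorem 2.** *Fix $p\in[1,2]$, $K\ge1$, $\varepsilon>0$, and either a rate measure or AUC. Assume one of the following.*

*(a) The features are independent, with mean $0$, variance $1$, densities at most $K$, and $\mathbb E\exp(|x_j/K|^p)\le2$.*

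*(b) $Q$ is isotropic and log-concave, $p=1$, and $B=m$.*

*Then value $\mathrm{OPT}_B-\varepsilon$ is attained with at most $B$ features, with probability at least $0.9$, using $m^{O(1)}\exp(O(L^{2/p}))$ examples and time.*

**Theorem 3.** *Fix $p\in[1,2)$, $c\in(0,1)$ and $\varepsilon\in(0,0.1)$, and assume randomized ETH. Let the features be independent, with density proportional to $\exp(-|t/a_p|^p)$, where $a_p$ makes the variance $1$. Suppose it is promised that some $B$-feature classifier with a fixed threshold has $\mathrm{Rec}\ge1-\varepsilon$ and $\mathrm{FPR}\le\varepsilon$.*

*No algorithm with running time $m^{O(1)}\exp(L^{2/p-c})$ returns, with probability $0.9$ on every such instance, a linear score of AUC at least $1/2+\varepsilon$. This holds even if the score may use all $m$ features. The same is true for linear classifiers with balanced accuracy or G-mean at least $3/4+\varepsilon$.*

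Put $N=L^{2/p}$. Constants, including those in $O(\cdot)$, may depend on $p$, $K$, $\Psi$ and the accuracy parameters. They never depend on $m$, $B$ or $\pi$.

We call a quantity *moderate* if it is at most $m^{O(1)}e^{O(N)}$. In particular, $1/\pi$ is moderate. The upper bounds count real arithmetic operations, and convex programs are solved to inverse-moderate accuracy. The lower bound is in the usual bit model. Every subroutine uses fresh examples, and an unmarked $\mathbb E$ refers to $Q$ when it averages over $x$.

## 3. Budgeted Least Squares

The regularizer of [17] is, up to a factor of two, $\min_{d\in\mathcal D}\sum_jw_j^2/d_j$, where

$$\mathcal D=\Big\{d\in[0,1]^m:\ \sum_jd_j=B\Big\}.$$

It does not force $B$-sparsity: for $B=1$ it is the squared $\ell_1$ norm. It can nevertheless be rounded with little loss once a few coordinates have been decided by enumeration.

**Lemma 1.** *Let $\Gamma\succeq0$, $\delta\in(0,1)$ and $\Phi(w)=(w-v)^T(I+\Gamma)(w-v)$. Suppose the box $\prod_j[a_j,b_j]$ contains a $B$-sparse vector $w^*$. By solving at most $2^{2\operatorname{tr}\Gamma/\delta}$ convex programs, one finds with probability at least $\delta/2$ a $B$-sparse $w'$ in the box with $\Phi(w')\le(1+\delta)^2\Phi(w^*)$.*

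*Proof.* Call $j$ heavy if $\Gamma_{jj}>\delta/2$. There are at most $2\operatorname{tr}\Gamma/\delta$ heavy indices. For each $0/1$ assignment to the heavy $d_j$, minimize

$$\Phi(w)+\sum_jw_j^2\Big(\frac1{d_j}-1\Big)\tag{1}$$

subject to $d\in\mathcal D$ and $a_jd_j\le w_j\le b_jd_j$, with $d_j=1$ whenever $0\notin[a_j,b_j]$. The term $|w|^2$ cancels in (1), so the program is jointly convex. One assignment admits $w^*$ with an integral $d$. Hence the best solution $(w,d)$ has value at most $\Phi(w^*)$.

Dependent rounding [24] gives a random $z\in\{0,1\}^m$ with mean $d$, sum $B$, and nonpositive pairwise covariances. The rows of its covariance matrix sum to zero, so

$$\operatorname{Cov}(z)\preceq2\operatorname{diag}\big(d_j(1-d_j)\big).$$

Set $w'_j=z_jw_j/d_j$. This vector is $B$-sparse and lies in the box. Since $d_j$ is integral for heavy $j$,

$$\mathbb E\,\Phi(w')\le\Phi(w)+\sum_j(1+2\Gamma_{jj})\,w_j^2\Big(\frac1{d_j}-1\Big)\le(1+\delta)\Phi(w^*).$$

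Markov's inequality completes the proof. ∎

## 4. Directions That the Labels Can Affect

In this section and the next, assume (a) or (b) of Theorem 2. The standard Gaussian satisfies (a) with $p=2$.

Let $Q^+$ denote boundary measure. We use the isoperimetric inequality

$$Q^+(E)\ge\kappa\,s\log^{1-1/p}(1/s),\qquad s=\min\{Q(E),1-Q(E)\},\tag{2}$$

for all Borel sets $E$ and a constant $\kappa>0$. In case (b), this is the Kannan–Lovász–Simonovits inequality, recently proved by Bizeul, Klartag and Lehec [4]. In case (a), it holds after smoothing.

**Lemma 2.** *In case (a), let $\zeta$ be independent of the data, with independent coordinates of density proportional to $\exp(-|t/(4K)|^p)$. Then the law of $x+\zeta$ satisfies (2). For each fixed $A$, the quantity $\mathbb Ee^{iu\cdot\zeta}$ is bounded below by a positive constant on $|u|\le A$.*

The proof is in Appendix A. Inequality (2) has two standard consequences [5].

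- A $1$-Lipschitz function exceeds its median by $t$ with probability at most $e^{-(\kappa t/p)^p}$.
- For $q\ge2$, we have $\|f-\mathbb Ef\|_q\le Cq\|\nabla f\|_q$.

Apply the first to $|\Pi_Vx|$, use $dP/dQ\le e^L$, and integrate the tail. For every subspace $V$, this gives

$$\mathbb E_P|\Pi_Vx|^2\le C(\dim V+N).\tag{3}$$

In case (a), apply this argument to $x+\zeta$ and note that the noise only increases the left side.

Let $\omega=(1+dP/dQ)/2$, so that $\omega\le e^L$ and $\mathbb E\omega=1$. The next lemma represents any signed density dominated by $\omega$ as a flow of total size $O(\sqrt N)$.

**Lemma 3.** *Suppose $Q$ has a density and satisfies (2). Let $H$ be a complex function with $|H|\le4\omega$ and $\mathbb EH=0$. For every finite-dimensional space $\mathcal F$ of polynomials, there is a field $J:\mathbb R^m\to\mathbb C^m$ with*

$$|J|\le C_1e^L,\qquad\mathbb E|J|\le C_1\sqrt N,\qquad\mathbb E[Hf]=\mathbb E[J\cdot\nabla f]\quad(f\in\mathcal F).$$

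*The constant $C_1$ does not depend on $\mathcal F$.*

*Proof.* Treating real and imaginary parts separately, we may take $H$ and $\mathcal F$ real. Fix a nonconstant $f\in\mathcal F$ with median $\mu$. Define

$$s(t)=\min\{Q(f>t),Q(f\le t)\},\qquad\varphi(s)=\frac{\min\{1,e^Ls\}}{\kappa s\log^{1-1/p}(1/s)},$$

with $\varphi(0)=0$, and put $\rho=\varphi(s(f))$. By (2) and the co-area inequality,

$$\mathbb E[\omega|f-\mu|]\le\int\min\{1,e^Ls(t)\}\,dt\le\int\varphi(s(t))\,Q^+(f>t)\,dt\le\mathbb E[\rho|\nabla f|].$$

We have $\rho\le Ce^L$. Since $s(f(x))$ is uniform on $[0,1/2]$,

$$\mathbb E\rho\le C+C\int_{e^{-L}}^{1/2}\frac{ds}{s\log^{1-1/p}(1/s)}=O(L^{1/p})=O(\sqrt N).$$

Thus the field $J_f=4\rho\nabla f/|\nabla f|$ obeys both size bounds, and $\mathbb E[J_f\cdot\nabla f]\ge\mathbb E[Hf]$.

The fields obeying the size bounds form a convex, weakly compact subset of $L^2(Q)$. Their image in the dual of $\mathcal F$ is therefore convex and compact. We have shown that no $f$ separates the functional $f\mapsto\mathbb E[Hf]$ from this image, so the functional belongs to it. ∎

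For a bounded-slope function of $u\cdot x$, the flow contributes at most a constant times $\mathbb E|J\cdot u|$. This is small outside $O(N)$ directions. The next proposition makes that observation algorithmic.

**Proposition 1.** *Fix $A\ge1$ and $\delta>0$. Let $R\in\{P,Q\}$, and let $h$ be an efficiently computable complex function with $|h|\le1$. In moderate time, with probability at least $1/2$, one can find a subspace $V$ of dimension $O(N)$ such that*

$$\big|\mathbb E_R[h(x)e^{iu\cdot x}]-\mathbb E_R[h(x)]\,\mathbb E_Q[e^{iu\cdot x}]\big|\le\delta\qquad\text{for all }u\perp V,\ |u|\le A.$$

The proof is in Appendix B. Its main difficulty is that approximating $e^{iu\cdot x}$ under $P$ requires a degree that grows with $L$, whereas the exponent of $m$ must stay fixed.

## 5. Two-Layer Selection Algorithm

The first layer generates a subspace and guesses the component of a good weight vector in it. The second layer finds a $B$-sparse vector with nearly that component.

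### 5.1. Subspace Generation

A *test function* is an efficiently computable, $O(1)$-Lipschitz map $\psi:\mathbb R\to[0,1]$. Let $x'\sim Q$ be independent of $x$.

Given a center $c\in\mathbb R^m$ with $|c|=O(\sqrt N)$, define

$$S=I+cc^T+\widehat\Sigma,\qquad\|z\|_S^2=z^TSz.$$

Here $\widehat\Sigma$ is an empirical estimate of $\mathbb E_P[xx^T]$, accurate to $1/2$ in operator norm. Then $\|z\|_S^2$ bounds each of $\mathbb E_P(z\cdot x)^2$, $\mathbb E_Q(z\cdot x)^2$ and $(c\cdot z)^2$. By (3),

$$\operatorname{tr}(\Pi_VS)\le C_2(\dim V+N)\tag{4}$$

for every subspace $V$. In particular, at most $N$ eigenvalues of $S$ exceed $2C_2$. Let $V_0$ be spanned by $c$ and the corresponding eigenvectors.

**Proposition 2.** *Fix $A\ge1$, $\delta\in(0,1)$ and a family of $O(1)$ test functions. There is a moderate-time procedure with the following property. For each $w^*$ with $|w^*-c|\le A$, with probability at least $e^{-O(N)}$ it returns a subspace $V\supseteq V_0$ of dimension $O(N)$ and a vector $v\in V$ such that:*

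*(i) $\|\Pi_Vw^*-v\|_S\le\delta^2$;*

*(ii) for each $\psi$ in the family, each $R\in\{P,Q\}$, and all $u\perp V$ with $|u|\le2A$,*

$$|\mathbb E_R\psi(v\cdot x+u\cdot x)-\mathbb E_R\psi(v\cdot x+u\cdot x')|\le\delta.$$

*Proof.* We first show how to obtain (ii) for a given $v$. By Chebyshev's inequality, there is a constant $K_1$ such that $|u\cdot x|>K_1$ has probability at most $\delta/8$ under both $P$ and $Q$, whenever $u\perp V_0$ and $|u|\le2A$.

For each $s$, extend $t\mapsto\psi(s+t)$ from $[-K_1,K_1]$ to a periodic function by reflection. A Fejér mean of constant order approximates it within $\delta/8$, uniformly in $s$. This mean takes values in $[0,1]$ and has the form $\sum_lh_l(s)e^{ia_lt}$, with $O(1)$ fixed frequencies and $|h_l|\le1$.

Replacing $\psi$ by this sum changes each expectation in (ii) by at most $\delta/4$. Apply Proposition 1 to each function $h_l(v\cdot x)$, with a large enough radius and a small enough constant error. Then (ii) holds for every $V$ that contains $V_0$ and the resulting subspaces.

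Now run rounds $r=0,\dots,T-1$, for a constant $T$. In round $r$, draw a standard Gaussian vector $g$ in $V_r$ and set

$$v_r=c+g/\lambda,\qquad\lambda^2=8C_2(\dim V_r+N)/\delta^4.$$

Form $V_{r+1}$ by adding to $V_r$ the subspaces just described for $v_r$. All dimensions remain $O(N)$.

Translating a symmetric set by $z$ multiplies its standard Gaussian measure by at least $e^{-|z|^2/2}$. Also $|\Pi_{V_r}w^*-c|\le A$. Hence, by (4) and Markov's inequality,

$$\Pr\big[\|v_r-\Pi_{V_r}w^*\|_S\le\delta^2/2\big]\ge\tfrac12e^{-\lambda^2A^2/2}=e^{-O(N)}.$$

So with probability $e^{-O(N)}$, all guesses and all calls succeed.

The increments $(\Pi_{V_{r+1}}-\Pi_{V_r})w^*$ are orthogonal to one another and to $V_0$. Their squared norms sum to at most $A^2$. One of them therefore has $S$-norm at most $A\sqrt{2C_2/T}$, which is at most $\delta^2/2$ for a suitable $T$. Return $(V_{r+1},v_r)$ for a uniformly random $r$. ∎

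### 5.2. Feature Selection

**Proposition 3.** *Fix $A\ge1$, $\gamma>0$ and a family of $O(1)$ test functions. Let $c=0$, or let $Q$ be standard Gaussian and $|c|=O(\sqrt N)$. There is a moderate-time procedure with the following property. For each $B$-sparse $w^*$ with $|w^*-c|\le A$, with inverse-moderate probability it returns a $B$-feature score $s$ such that*

$$|\mathbb E_R\psi(s)-\mathbb E_R\psi(w^*\cdot x)|\le\gamma\tag{5}$$

*for every $\psi$ in the family and $R\in\{P,Q\}$. In the Gaussian case, $s$ is centered normal under $Q$, with variance within $\gamma$ of $|w^*|^2$.*

*Proof.* Let $\delta$ be a sufficiently small constant, and let $G$ be an independent standard normal variable. Enlarge the family by the functions $\psi_\sigma(t)=\mathbb E\psi(t+\sigma G)$, for $\sigma^2\in\delta\mathbb Z\cap[0,A^2]$.

Obtain $(V,v)$ from Proposition 2, and put $u^*=w^*-\Pi_Vw^*$. Then $|u^*|\le A$, and

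$$\mathbb E_R\psi(w^*\cdot x)=\mathbb E_R\psi(v\cdot x+u^*\cdot x')+O(\delta).\tag{6}$$

*Case (b).* The laws with second moment at most $A^2$ have a $\delta$-net of constant size in the bounded-Lipschitz metric. Guess a member close to the law of $u^*\cdot x'$, let $\xi$ have that law, and return $v\cdot x+\xi$. Then (5) follows from (6).

*Case (a), including the Gaussian.* Apply Lemma 1 to

$$\Phi(w)=|w-v|^2+\delta^{-2}\|\Pi_V(w-v)\|_S^2.$$

By (4), $\operatorname{tr}\Gamma=O(N)$, so this takes moderate time.

For Gaussian $Q$, use a box of radius $O(\sqrt N)$. Otherwise $c=0$, and at most $A^2/\delta^2$ coordinates of $w^*$ exceed $\delta$ in absolute value. Guess these coordinates and an interval of length $\delta$ containing each value. Use $[-\delta,\delta]$ for the other coordinates. This guess succeeds with probability $m^{-O(1)}$.

Let $w$ be the output, and put $u=w-\Pi_Vw$. Since $\Phi(w^*)\le|u^*|^2+2\delta^2$,

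$$|u|^2\le|u^*|^2+O(\delta),\qquad\|\Pi_Vw-v\|_S=O(\delta).\tag{7}$$

Guess a grid value $\sigma$ with $|u|^2+\sigma^2=|u^*|^2+O(\delta)$, and return $s=w\cdot x+\sigma G$. By (7) and Proposition 2(ii) applied to $\psi_\sigma$,

$$\mathbb E_R\psi(s)=\mathbb E_R\psi(v\cdot x+u\cdot x'+\sigma G)+O(\delta).\tag{8}$$

It remains to compare $u\cdot x'+\sigma G$ with $u^*\cdot x'$. For Gaussian $Q$, their Wasserstein distance is $O(\sqrt\delta)$.

Otherwise, the box, (7) and Proposition 2(i) give $\|u-u^*\|_\infty=O(\delta)$. There are $O(1/\delta)$ coordinates with $|u_j^*|>\sqrt\delta$, and on these the two vectors differ by $O(\sqrt\delta)$ in Euclidean norm. All remaining entries of both vectors are $O(\sqrt\delta)$.

By the Berry–Esseen theorem in Wasserstein distance, the two sums over the remaining coordinates are within $O(\sqrt\delta)$ of centered normals. After including $\sigma G$, their variances differ by $O(\sqrt\delta)$. By independence, the total distance is $O(\delta^{1/4})$. Now (6) and (8) give (5).

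For the variance claim, let $z=\Pi_V(w-w^*)$, so that $\|z\|_S=O(\delta)$. Both $\Pi_Vw$ and $\Pi_Vw^*$ are within $O(1)$ of $c$. Therefore

$$|\Pi_Vw|^2-|\Pi_Vw^*|^2=2c\cdot z+O(|z|)=O(\delta),$$

and $|w|^2+\sigma^2=|w^*|^2+O(\delta)$. ∎

### 5.3. The Complete Algorithm

Let $\psi_b$ be the ramp that equals $0$ below $b-\gamma$, equals $1$ above $b$, and is linear in between. Predicting $+1$ with probability $\psi_b(s)$ amounts to using a random threshold.

**Algorithm 1. Best-subset selection**

1. Start a list with the two constant classifiers, or with the zero score for AUC.
2. Choose a center $c$ and a family of ramps, as specified in the proofs below.
3. Obtain a score from Proposition 3. Add it, or its ramp classifiers, to the list.
4. Repeat steps 2 and 3 a moderate number of times.
5. Return the entry with the best value on fresh examples.

A moderate sample estimates Rec and $\mathrm{Vol}/\pi$ for all entries to any constant accuracy. Since $\Psi$ ignores Prec at zero recall, this determines their values to any constant accuracy. AUC is estimated directly. It thus suffices to show that one repetition produces a good entry with inverse-moderate probability.

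**Proof of Theorem 2.** Let $w^*$ be a nearly optimal $B$-sparse vector. The case $w^*=0$ is covered by step 1, so normalize $|w^*|=1$.

Under $Q$, the score $s^*=w^*\cdot x$ has variance $1$ and density $O(1)$. The density is at most $\sqrt2K$ in case (a) by [23], and at most $1$ in case (b) by log-concavity. Apply Proposition 3 with $c=0$ and the ramps $\psi_b$, $b\in\gamma\mathbb Z\cap[-1/\gamma,1/\gamma]$.

Consider any threshold $\theta^*$ for $s^*$, and mark its statistics with a star. One of the ramps, or the constant $1$, dominates the indicator of $[\theta^*,\infty)$ and has volume at most $\mathrm{Vol}^*+O(\gamma)$ when applied to $s^*$. By (5), the corresponding entry satisfies

$$\mathrm{Rec}\ge\mathrm{Rec}^*-\gamma,\qquad\mathrm{Vol}\le\mathrm{Vol}^*+O(\gamma).\tag{9}$$

Hence $\mathrm{FPR}\le\mathrm{FPR}^*+O(\gamma)$. This settles rate measures, by uniform continuity.

For AUC, let $F$ and $F^*$ be the distribution functions of $s$ and $s^*$ under $Q$, with atoms counted by half. Then

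$$\mathbb E_PF(s)=\pi/2+(1-\pi)\,\mathrm{AUC}(s),$$

and likewise for $s^*$. The density bound and (5) for $Q$ give $\|F-F^*\|_\infty=O(\gamma)$.

Moreover, $F^*$ is uniformly within $O(\gamma)$ of $\sum_b(F^*(b)-F^*(b-\gamma))\psi_b$. The coefficients are nonnegative and sum to at most $1$. So (5) for $P$ gives $|\mathrm{AUC}(s)-\mathrm{AUC}(s^*)|=O(\gamma)$. ∎

**Proof of Theorem 1.** Here $N=L$, so moderate means $(m/\pi)^{O(1)}$. Theorem 2 covers AUC.

For a measure, let $w^\circ\cdot x\ge t$ be a nearly optimal classifier with $|w^\circ|=1$. Let $\alpha>0$ be a small constant determined by $\Psi$ and $\varepsilon$.

If $\mathrm{Rec}^*\le\alpha$ or $\mathrm{Prec}^*\le\alpha$, replacing $\mathrm{Prec}^*$ by zero changes $\Psi$ by at most $\varepsilon/4$. Then (9) suffices. If $t\le1$, then $\mathrm{Vol}^*>0.15$, and (9) also gives $\mathrm{Prec}\ge\mathrm{Prec}^*-O(\gamma)$.

In the remaining case, $\mathrm{Rec}^*,\mathrm{Prec}^*>\alpha$ and $t>1$. Since $\mathrm{Vol}^*\ge\alpha\pi$, we have $t=O(\sqrt L)$. Put $w^*=tw^\circ$. We now find a center within constant distance of $w^*$.

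Let $P'$ and $Q'$ be $P$ and $Q$ conditioned on $w^\circ\cdot x\ge t$. Then $dP'/dQ'\le1/\mathrm{Prec}^*\le1/\alpha$. The Gaussian overshoot above a positive level has second moment at most $1$. It follows that

$$\mathbb E_{P'}[(x-w^*)(x-w^*)^T]\preceq I/\alpha.$$

Thus $P'$ has covariance at most $I/\alpha$, and its mean $\mu'$ satisfies $|\mu'-w^*|\le\alpha^{-1/2}$.

Let $U$ be the space $V_0$ of Section 5.1 for the center $0$. Then $\dim U\le L$. For a unit vector $z\perp U$,

$$(z\cdot\mu')^2\le\mathbb E_P(z\cdot x)^2/\alpha=O(1),$$

so $|\mu'-\Pi_U\mu'|=O(1)$.

Let $c$ be the projection onto $U$ of the average of $\lceil L\rceil$ fresh positive examples. With probability at least $\alpha^{\lceil L\rceil}$, all of them lie in the halfspace. Given this event, $\mathbb E|c-\Pi_U\mu'|^2\le1/\alpha$. Hence $|c-w^*|=O(1)$ with probability $e^{-O(L)}$. We discard centers that violate $|c|=O(\sqrt L)$.

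Guess $b\in\gamma\mathbb Z$ with $t^2-\gamma<b\le t^2$, among $O(L)$ possibilities. Apply Proposition 3 with $c$ and $\psi_b$. The resulting classifier has $\mathrm{Rec}\ge\mathrm{Rec}^*-\gamma$, and

$$\mathrm{Vol}\le\Pr\Big[G\ge\frac{t^2-2\gamma}{\sqrt{t^2+\gamma}}\Big]\le\Pr[G\ge t-3\gamma/t]\le e^{6\gamma}\,\mathrm{Vol}^*.$$

The last step holds because the normal hazard rate is at most $2t$ on $(-\infty,t]$. All three arguments of $\Psi$ are therefore worse by at most $O(\gamma)$. The algorithm tries both this choice of center and ramps and the choice used for Theorem 2.

Finally, balanced accuracy is affine in the law of the threshold. The score $F_\beta=(1+\beta^2)\pi\mathrm{Rec}/(\beta^2\pi+\mathrm{Vol})$ is a ratio of two such affine functions. In both cases some fixed threshold is at least as good as the random one. Scanning all thresholds on $\pi^{-O(1)}$ fresh examples finds a nearly best one. ∎

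**Remark 1.** In Theorem 1, the coordinate system matters only in Lemma 1. For centered Gaussian features with any known nonsingular covariance, the same proof applies after whitening. It reduces each of our measures to $(m/\pi)^{O(1)}$ instances of ordinary best-subset least squares with the same budget.

## 6. A Lower Bound for Heavier Tails

Shifting one feature by $\sqrt M$ costs a factor of only $\exp(O(M^{p/2}))$ in density. Such a shift is visible to a weight vector spread over $M$ features. A class of prevalence $\pi$ can therefore encode a constraint problem of size $\log^{2/p}(1/\pi)$.

A Label Cover instance consists of a bipartite graph, an alphabet $\Lambda$, and a map $\phi_e:\Lambda\to\Lambda$ for each edge $e=(j,j')$. A labeling $\ell$ satisfies $e$ if $\phi_e(\ell(j))=\ell(j')$.

We use the theorem of Moshkovitz and Raz [19]. For each fixed $\eta>0$, 3SAT with $n$ clauses reduces in polynomial time to Label Cover with $M=n^{1+o(1)}$ vertices and a constant alphabet. Satisfiable formulas give fully satisfiable instances. For unsatisfiable formulas, every labeling satisfies at most an $\eta$ fraction of the edges. Randomized ETH rules out deciding 3SAT in randomized time $2^{o(n)}$.

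**Proof of Theorem 3.** Set

$$\varepsilon_0=\varepsilon/10,\qquad\eta=\varepsilon_0^3,\qquad\tau=\frac1{4|\Lambda|^2},\qquad\Delta=3\sqrt{M/\varepsilon_0}.$$

*Construction.* There is one feature with index $0$, and one feature $(j,a)$ for each vertex $j$ and label $a$. Let $B=M+1$.

A *test* draws a uniform edge $e=(j,j')$ and a set $\Lambda_0\subseteq\Lambda$ that contains each label independently with probability $\varepsilon_0$. It consists of the linear forms

$$w_0-\sum_bw_{j',b},\qquad w_{j',b}-\sum_{a:\phi_e(a)=b}w_{j,a}\quad(b\in\Lambda),\qquad w_{j,a}\quad(a\in\Lambda_0).$$

Write these forms as $f_l\cdot w$. Draw independent $\xi_l$, uniform on $[-1/(\varepsilon_0\tau),1/(\varepsilon_0\tau)]$, and put

$$v=\Delta\Big(e_0+\sum_l\xi_lf_l\Big).$$

This vector has $O(1)$ nonzero entries, each of size $O(\sqrt M)$.

Let $q$ be the density of $Q$, and let $\pi_0=\exp(-CM^{p/2})$ for a large constant $C$. To generate an example, draw $x\sim Q$ and $v$ independently. Set $y=1$ with probability

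$$\min\{1,\ \pi_0\,q(x-v)/q(x)\}.$$

The feature law is exactly $Q$. Given $v$, the positive examples have sub-probability density $\min\{q(x),\pi_0q(x-v)\}$.

For $z\sim Q$, all coordinates of $z$ on the support of $v$ are at most $\sqrt M$ in absolute value with probability $1-o(1)$. On that event $q(z+v)\ge\pi_0q(z)$. Hence $\pi=(1-o(1))\pi_0$, and $P$ is within $o(1)$ in total variation of the law of $z+v$. The negative class is within $o(1)$ of $Q$.

*Satisfiable instances.* Set $w_0=1$ and $w_{j,\ell(j)}=1$ for a satisfying labeling $\ell$, and set the other entries to zero. With probability $1-\varepsilon_0$, all forms of the test vanish, and then $w\cdot v=\Delta$.

The variance of $w\cdot z$ is $M+1$, so $\Pr[|w\cdot z|\ge\Delta/2]\le\varepsilon_0$. The threshold $\Delta/2$ therefore meets the promise.

*Unsatisfiable instances.* We claim that for every $w$, the law of $w\cdot v$ is within $3\varepsilon_0$ in total variation of a symmetric law. This is immediate if $w_0=0$. Otherwise rescale so that $w_0=1$.

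Say that a test *passes* if $|f_l\cdot w|<\tau$ for all its forms. For a left vertex $j$, let $\mathcal L_j=\{a:|w_{j,a}|\ge\tau\}$. Give each right vertex $j'$ a label $b$ maximizing $|w_{j',b}|$.

If the test passes, its first form gives $|w_{j',b}|\ge3/(4|\Lambda|)$. The second group of forms then gives some $a\in\mathcal L_j$ with $\phi_e(a)=b$. The third group gives $\Lambda_0\cap\mathcal L_j=\emptyset$. There are two possibilities.

- If $|\mathcal L_j|>\varepsilon_0^{-2}$, then $\Lambda_0$ misses $\mathcal L_j$ with probability at most $\varepsilon_0$.
- The edges with $|\mathcal L_j|\le\varepsilon_0^{-2}$ that have such a label $a$ form a fraction at most $\eta/\varepsilon_0^2=\varepsilon_0$. Otherwise, choosing left labels uniformly from the lists would contradict soundness.

So the test passes with probability at most $2\varepsilon_0$.

If it fails, the symmetric variable $\sum_l\xi_lf_l\cdot w$ has an independent uniform summand whose range has length at least $2/\varepsilon_0$. Adding $1$ changes its law by at most $\varepsilon_0/2$. This proves the claim.

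Consequently, the law of $w\cdot x$ is within $3\varepsilon_0+o(1)$ of symmetric on the positive class, and within $o(1)$ of symmetric on the negative class. The difference of two independent copies of the score noise is also symmetric. Every linear score therefore has AUC at most $1/2+4\varepsilon_0$.

A positive threshold has $\mathrm{Rec}\le1/2+4\varepsilon_0$, and a nonpositive threshold has $\mathrm{FPR}\ge1/2-o(1)$. Balanced accuracy is thus at most $3/4+2\varepsilon_0$, also for random thresholds. G-mean is at most balanced accuracy.

*Running time.* Examples are generated in polynomial time, and we may take $L=1+\log(1/\pi_0)=O(M^{p/2})$. The output of a learner can be evaluated to constant accuracy by sampling $z+v$ and $z$. A learner as in the theorem would therefore decide 3SAT in time $\exp(O(M^{1-cp/2}))=2^{o(n)}$. ∎

## 7. Relations to Existing Methods

### 7.1. Connection to Budgeted SVMs

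Program (1) uses the regularizer of [17], which is the squared $k$-support norm [1] with $k=B$. Randomized rounding of this relaxation was studied in [21]. Lemma 1 combines it with dependent rounding and enumeration. The main difference from [14, 17] lies in the loss. We replace one structured hinge loss by a list of data-dependent quadratic losses, one of which is suitable for the target measure.

### 7.2. Connection to Plug-in Rules

Thresholding a consistent estimate of $\Pr[y=1\mid x]$ is consistent for many measures [15]. With arbitrary labels this probability need not be learnable, and the resulting rule need not be linear or sparse.

### 7.3. Connection to Agnostic Learning

The closest earlier algorithm is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [8]. They extract a small subspace from low-degree moments and search it exhaustively. Our scheme follows this plan. The new step is Proposition 1, which bounds the dimension by $O(L^{2/p})$ while keeping the exponent of $m$ fixed. In our setting, moments of degree $k$ alone give dimension $L^{O(k)}$, which is too large to search in time polynomial in $1/\pi$.

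The multiplicative approximation schemes of [7, 8] concern the error rate of homogeneous halfspaces. Biased halfspaces are treated, again for the error rate, in [9, 18, 27]. Such guarantees do not control AUC or balanced accuracy. If $\Pr[y=1\mid x]\le1/2$ everywhere, a constant classifier already has optimal error rate.

### 7.4. Origins of the Techniques

The idea that small relative entropy limits the number of relevant directions is familiar from transport inequalities and Gaussian-width methods [10]. The random guess in Proposition 2 is the usual proof of the dual Sudakov inequality [20], and the rounds are an energy-increment argument. Appendix B bounds centered polynomials by iterated Poincaré inequalities, as in [11, 16]. It also uses a classical conformal-map approximation.

The linear forms in Section 6 adapt the encoding of Arora, Babai, Stern and Sweedyk [2]. Earlier NP-hardness results for halfspaces [2, 12] let the reduction choose the feature distribution. In Theorem 3 that distribution is a fixed product law, and the instance is carried entirely by the labels.

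## 8. Conclusion

For independent standard Gaussian features and arbitrary labels, best-subset selection for the usual multivariate measures admits an approximation scheme that is polynomial in the imbalance. For AUC, balanced accuracy and G-mean with independent features of bounded density, the cost is governed by the tails. Under randomized ETH, the exponent $2/p$ is exact for $p<2$.

The results are theoretical, and the polynomial exponents grow rapidly as $\varepsilon$ decreases. Our guarantees for measures that involve precision require Gaussian features. The lower bound concerns linear predictors only.

## Appendix A. Proof of Lemma 2

Let $\nu$ be the density of one coordinate of $\zeta$, and let $\bar\nu$ be its upper tail. Barthe, Cattiaux and Roberto [3] proved that products of $\nu$ satisfy (2), with $\kappa$ independent of the dimension. Inequality (2) passes to Lipschitz images. It therefore suffices to show that the increasing map from $\nu$ to the law of $x_j+\zeta_j$ is $O(1)$-Lipschitz.

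Let $f$ be the density of $x_j+\zeta_j$, and let $s(t)$ be the smaller of its two tail probabilities at $t$. At a point with tail probability $s\le1/2$, the density $\nu$ is $O(s\log^{1-1/p}(1/s))$. So we need

$$f(t)=\Omega\big(s(t)\log^{1-1/p}(1/s(t))\big).\tag{10}$$

Since $\Pr[|x_j|\le2]\ge3/4$, the density $f$ is bounded below on every fixed interval. It remains to treat large $|t|$, and by reflection we take $t>0$. Then

$$s(t)\ge\tfrac34\bar\nu(t+2)=\Omega\big(e^{-((t+3)/4K)^p}\big),\qquad\Pr[x_j>t/2]\le2e^{-(t/2K)^p}\le s(t)/2.$$

For $a\ge t/2$, we have $\nu(a)=\Omega(t^{p-1})\,\bar\nu(a)$. Therefore

$$f(t)\ge\Omega(t^{p-1})\,\mathbb E\big[\bar\nu(t-x_j)\mathbf 1\{x_j\le t/2\}\big]\ge\Omega(t^{p-1})\,s(t)/2.$$

Together with $\log(1/s(t))=O(t^p)$, this proves (10).

The Fourier transform of $\nu$ is proportional to a symmetric $p$-stable density, so it is strictly positive. It equals $1-O(a^2)$ near zero. Hence it is at least $e^{-Ca^2}$ on $[-A,A]$, and $\mathbb Ee^{iu\cdot\zeta}\ge e^{-CA^2}$. ∎

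## Appendix B. Proof of Proposition 1

In case (a), replace $x$ by $x+\zeta$, while still evaluating $h$ at the original example. This multiplies the difference to be bounded by $\mathbb Ee^{iu\cdot\zeta}$, which is bounded below by Lemma 2. After rescaling and adjusting $A$ and $\delta$, we may assume in both cases that $Q$ is isotropic, has a density, and satisfies (2).

Put

$$H=\mathbb E_R[h\mid x]\,\frac{dR}{dQ}-\mathbb E_Rh.$$

Then $|H|\le4\omega$ and $\mathbb EH=0$. Each $\mathbb E[Hf]=\mathbb E_R[hf]-\mathbb E_R[h]\,\mathbb Ef$ can be estimated from examples. It suffices to find $V$ such that $|\mathbb E[He^{iu\cdot x}]|$ is at most a fixed multiple of $\delta$ for all $u\perp V$ with $|u|\le A$.

Write $\widehat{\mathbb E}$ for the mean over a fresh sample of size $n$ from $Q$. We use the standard uniform law for Lipschitz families [26, Chapter 19]. Suppose a family is indexed by a set of constant diameter in $\mathbb R^d$, and $F(x)$ bounds both its values and its Lipschitz constant in the index. Then the expected uniform error of $\widehat{\mathbb E}$ is $O(\|F\|_2\sqrt{d/n})$.

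### B.1. Controlling Moments of Constant Order

**Lemma 4.** *Fix $k'$ and $C_0$. With probability arbitrarily close to $1$ over a moderate sample, the following holds for all weights $0\le\rho\le C_0e^L$ with $\widehat{\mathbb E}\rho\le C_0$. One can compute a subspace $W$ of dimension $L^{O(1)}$ such that*

$$\widehat{\mathbb E}[\rho(u\cdot x)^j]\le\widehat{\mathbb E}[\rho]\;\mathbb E(u\cdot x)^j+1$$

*for all even $j\le k'$ and all unit $u\perp W$. The same holds with $\mathbb E$ in place of $\widehat{\mathbb E}$ and $\rho=\omega$.*

*Proof.* For $1\le j\le k'$, define the Appell tensor

$$\mathcal A_j(x)=\nabla_\theta^j\,\frac{e^{\theta\cdot x}}{\mathbb Ee^{\theta\cdot x}}\bigg|_{\theta=0}.$$

Let $f=\langle Z,\mathcal A_j\rangle$ for a symmetric tensor $Z$ of norm $1$. Then $\mathbb E\nabla^lf=0$ for $l<j$, and $\nabla^jf=j!\,Z$.

Apply the $L^q$ Poincaré inequality to $|\nabla^lf|$, and the $L^2$ inequality to its entries. For $l<j$ and $q\ge2$, this gives

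$$\|\nabla^lf\|_q\le\|\nabla^lf\|_2+Cq\|\nabla^{l+1}f\|_q\le C'q\|\nabla^{l+1}f\|_q.$$

Hence $\|f\|_q=O(q^j)$. Taking $q$ to be a large multiple of $L$, we get $\mathbb E(|f|-b)_+\le e^{-L}$ for some $b=O(L^j)$.

By the uniform law, $\widehat{\mathbb E}(|f|-b)_+\le2e^{-L}$ for all $Z$ simultaneously. Thus $\widehat{\mathbb E}[\rho f]\le C_0(b+2)$, and the tensor $\widehat{\mathbb E}[\rho\mathcal A_j]$ has norm $O(L^j)$.

Flatten each such tensor to an $m\times m^{j-1}$ matrix. Let $W$ be spanned by the left singular vectors whose singular values exceed a small constant $\eta$. Then $\dim W=L^{O(1)}$, and $|\widehat{\mathbb E}[\rho\langle u^{\otimes j},\mathcal A_j\rangle]|\le\eta$ for unit $u\perp W$. The claim follows from the identity

$$(u\cdot x)^j=\mathbb E(u\cdot x)^j+\sum_{l=1}^j\binom jl\,\mathbb E(u\cdot x)^{j-l}\,\langle u^{\otimes l},\mathcal A_l(x)\rangle.$$

The coefficients of $\mathcal A_j$ are polynomials in the moments of $Q$ of order at most $j$. A moderate sample therefore estimates the required tensors within $\eta$, which suffices. The population case is identical. ∎

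### B.2. Approximating Plane Waves

Choose a constant $c_0\in(0,1/A]$ such that $\mathbb Ee^{2c_0|u\cdot x|}\le4$ whenever $|u|\le A$. Let

$$\lambda(z)=\frac{ic_0}2\log\frac{1+z}{1-z}.$$

This function maps the unit disc into the strip $|\operatorname{Re}\lambda|\le c_0$. It satisfies $\lambda(0)=0$ and $\lambda(z_0)=i$ at $z_0=\tanh(1/c_0)<1$.

The $l$th Taylor coefficient of $z\mapsto e^{t\lambda(z)}$ is a polynomial in $t$ of degree at most $l$. By Cauchy's estimate, its modulus is at most $e^{c_0|t|}$. Let $\widetilde g$ be the sum of the first $D$ terms at $z_0$, and put $g_D(t)=1+i\int_0^t\widetilde g$. Then $g_D$ has degree at most $D$ and coefficients of size $e^{O(D)}$, and

$$|g_D(t)-e^{it}|+|g_D'(t)-ie^{it}|\le Cz_0^De^{c_0|t|}.\tag{11}$$

We need one approximation of constant degree and one of high degree.

*Constant degree.* Choose a constant $k$ with $Cz_0^k\le\delta$, and let $g=g_k$. For a sufficiently large constant $k'\ge2k$,

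$$|g(t)-e^{it}|\le4\delta\sum_{j\le k',\ j\text{ even}}\frac{(c_0t)^j}{j!}\qquad(t\in\mathbb R).$$

Indeed, one term of degree above $k$ dominates outside a bounded interval, and on that interval the sums converge uniformly to $\cosh(c_0t)$.

Let $W_0$ be given by Lemma 4 for $\rho=\omega$. For $u\perp W_0$ with $|u|\le A$, we obtain

$$\mathbb E[\omega|g(u\cdot x)-e^{iu\cdot x}|]\le16\delta,\qquad\mathbb E[\omega(u\cdot x)^2]\le2|u|^2.\tag{12}$$

*High degree.* Let $\delta'$ be a constant that is small in terms of $\delta$ and $g$. We choose a polynomial $\bar g$ of degree at most $D$ whose error $\chi(t)=|\bar g(t)-e^{it}|+|\bar g'(t)-ie^{it}|$ satisfies

$$\|\chi(u\cdot x)\|_2\le\delta'e^{-L}\qquad(|u|\le A).\tag{13}$$

For $p<2$, (11) gives this with $D=O(L)$. For $p=2$, use the Taylor polynomial of $e^{it}$. Sub-Gaussian moments bound its error by $(C/D)^{D/2}$, so $D=O(L/\log L)$ suffices. In both cases,

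$$L^{O(D)}=e^{O(N)}.\tag{14}$$

### B.3. Computing the Subspace

Let $T=\lceil A^2/\delta^2\rceil$. For $r=0,\dots,T-1$, perform the following steps with a fresh sample.

1. List all products $f$ of two monomials: one of degree at most $D$ in orthonormal coordinates of $\Pi_{W_r}x$, and one of degree at most $k$ in $x$. Estimate each $\mathbb E[Hf]$.
2. Assign a vector $J\in\mathbb C^m$ to each sample point, subject to $|J|\le2C_1e^L$ and $\widehat{\mathbb E}|J|\le2C_1\sqrt N$. Require each $\widehat{\mathbb E}[J\cdot\nabla f]$ to match its estimate within an inverse-moderate tolerance. This is a convex feasibility problem.
3. Apply Lemma 4 to the weight $|J|/\sqrt N$. Add the resulting subspace to $W_r$ to form $W_{r+1}$.
4. Let $U_r$ be spanned by the top $N'$ eigenvectors of $M_r=\widehat{\mathbb E}[\operatorname{Re}(JJ^*)/|J|]$, where $N'=O(N)$ is chosen below. If $N'\ge m$, let $U_r=\mathbb R^m$.

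Return

$$V=\sum_{r<T}\big(\Pi_{W_r}U_r+\Pi_{W_{r+1}^\perp}U_r\big).$$

Its dimension is at most $2TN'=O(N)$.

Each $W_r$ has dimension $L^{O(1)}$. The number of monomials in step 1 is therefore $m^{O(1)}L^{O(D)}$. The same bound holds for their second moments and those of their gradients. By (14), these quantities are moderate.

By Chebyshev's inequality, the field of Lemma 3, restricted to a moderate sample, is feasible in step 2 with high probability. Hence the procedure takes moderate time. We choose the samples so that all estimates hold together with probability at least $1/2$.

### B.4. Correctness

Let $u\perp V$ with $|u|\le A$. For some $r<T$, the component of $u$ in $W_{r+1}\cap W_r^\perp$ has norm at most $\delta$. Put

$$u_1=\Pi_{W_r}u,\qquad u_2=\Pi_{W_{r+1}^\perp}u,\qquad f(x)=\bar g(u_1\cdot x)\,g(u_2\cdot x).$$

By the definition of $V$, both $u_1$ and $u_2$ are orthogonal to $U_r$.

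We replace $e^{iu\cdot x}$ by $f$ in three steps.

- Dropping $u-u_1-u_2$, which is orthogonal to $W_0$, changes the expectation against $H$ by at most $4\sqrt2\,\delta$, by (12).
- Replacing $e^{iu_2\cdot x}$ by $g(u_2\cdot x)$ changes it by at most $64\delta$, again by (12).
- Replacing $e^{iu_1\cdot x}$ by $\bar g(u_1\cdot x)$ changes it by at most $4\delta'\|g(u_2\cdot x)\|_2\le\delta$, by (13).

The polynomial $f$ is a combination of the monomials of round $r$, and the absolute values of its coefficients have a moderate sum. With a suitable tolerance in step 2,

$$|\mathbb E[Hf]-\widehat{\mathbb E}[J\cdot\nabla f]|\le\delta.$$

Let $Y=|g(u_2\cdot x)|+|g'(u_2\cdot x)|$. Since $|\bar g|$ and $|\bar g'|$ are at most $1+\chi$,

$$\widehat{\mathbb E}|J\cdot\nabla f|\le\sum_{l=1}^2\widehat{\mathbb E}\big[|J\cdot u_l|\,Y\big]+4AC_1e^L\,\widehat{\mathbb E}\big[\chi(u_1\cdot x)\,Y\big].\tag{15}$$

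The functions in the last expectation form a Lipschitz family indexed by $(u_1,u_2)$. They have the envelope

$$e^{O(D)}(1+|\Pi_{W_r}x|)^{D+1}(1+|x|)^{k+1},$$

whose $L^2$ norm is moderate. The uniform law, (13) and the Cauchy–Schwarz inequality thus bound the last term of (15) by $\delta$, simultaneously for all $u$.

For the other terms, step 3 gives $\widehat{\mathbb E}[|J|Y^2]=O(\sqrt N)$. Also $\operatorname{tr}M_r\le2C_1\sqrt N$, so $u_l^TM_ru_l\le2C_1A^2\sqrt N/N'$. By the Cauchy–Schwarz inequality,

$$\widehat{\mathbb E}\big[|J\cdot u_l|\,Y\big]\le\sqrt{u_l^TM_ru_l\;\widehat{\mathbb E}[|J|Y^2]}=O\big(\sqrt{N/N'}\big).$$

This is at most $\delta$ when $N'$ is a sufficiently large constant multiple of $N$. Adding the errors gives $|\mathbb E[He^{iu\cdot x}]|\le75\delta$. ∎
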